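# Fuzzy Systems in Ergodic Environment. When Data Can Replace Expert Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fuzzy systems fitted under an expert's bounds learn a regression surface and its first $r$ derivatives from stationary ergodic data. We determine when such bounds are necessary. The errors are independent of the inputs and jointly ergodic with them. The surface and the positive scale function have Hölder continuous $r$-th derivatives, with unknown constants. In this model an estimator consistent in the $C^r$ norm exists if and only if the input has no *clock*. A clock is a nonconstant smooth function of the input whose future values, for a positive fraction of horizons, are uniformly smooth functions of the present input. With a clock, every estimator fails, even if the input law is known and the noise is nearly Gaussian white noise. Without one, a time-shift test supplies the bound for least squares and quantile fits. Thus a sawtooth input of irrational frequency requires an expert, while a triangle wave of the same frequency does not. If $r\ge1$ and the scale function may have slightly fewer than $r$ derivatives, no input permits learning the conditional mean without bounds.

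**Keywords:** fuzzy systems, expert knowledge, ergodic processes, sieve estimation, quantile regression, lower bounds, shift test.

## 1 Introduction and motivation

A fuzzy system (FS) is usually built from two sources, a data set and an expert. Landajo (2007) gave the expert a precise statistical role. Suppose that known bounds confine the regression surface to a compact subset of $C^r$, and that the same bounds are imposed on the fitted FSs. Then least squares and quantile fits converge together with their first $r$ derivatives, however fast the number of rules grows. That paper observes that the bounds may be very loose. It also states, in its Section 6 and footnote 7, that the results carry over to stationary ergodic and deterministic data.

If any valid bound will do, one may suspect that it is enough to know that a bound exists. We settle this question for the ergodic version of Landajo's model. We keep the independence of errors and inputs, and we take the scale function to be positive and as smooth as the surface.

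The answer depends on the input process. Some inputs contain a smooth variable, which we call a clock, that lets independent noise imitate a regression surface for long periods. For these inputs no estimator is consistent, whether or not it is an FS. For every other input the expert can be replaced by one explicit procedure, which does not use the input law. The dividing line is determined neither by the marginal distribution nor by the spectrum of the input. We also show that, when derivatives are to be learned, a rough scale function makes the expert necessary even for independent inputs.

Section 2 reviews earlier work. Section 3 introduces the model and defines clocks. Section 4 states the results, and Section 5 applies them to specific inputs. Proofs are given in the Appendix.

## 2 Regression from ergodic data. A short review

The closest positive result is due to Yakowitz *et al.* (1999). They estimate a Lipschitz regression function from any stationary ergodic sequence, uniformly on a bounded support, provided a bound on the Lipschitz constant is known. Morvai *et al.* (1999) obtain $L_2$ consistency for bounded responses from a known bound on the variation. The compactness argument of Gallant and White (1992) and Newey and Powell (2003), used by Landajo (2007), likewise starts from a known compact set.

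On the negative side, Nobel (1999), building on Adams and Nobel (1998), showed that no regression procedure is consistent for all ergodic processes. Morvai *et al.* (1999) showed that finite but unknown variation does not suffice for individual sequences. These theorems require neither a smooth surface nor errors independent of the inputs. They therefore do not decide our question, and with those two requirements the answer is often positive. To our knowledge, the exact condition has not been identified before. Our positive result does not contain that of Yakowitz *et al.*, who allow errors that depend on the inputs and obtain almost sure convergence.

We borrow several ideas.

- Defeating an estimator at a rapidly increasing sequence of sample sizes is the method of the negative results just cited.
- The role of frequencies shared by regressors and errors is classical in linear regression (Grenander and Rosenblatt, 1957).
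- The shift test and its finite-sample level are due to Harris (2020).
- Choosing the simplest model that is compatible with the data follows Donoho (1988) and Davies and Kovac (2001).

What we add is the clock condition, the construction that exploits a clock, and the proof that a shift test has the required power whenever there is none.

## 3 The elements of the problem

### 3.1 Model and assumptions

Let $\mathbb X\subset\mathbb R^d$ be compact and convex, with nonempty interior. Fix an integer $r\ge0$ and $\gamma\in(0,1]$. For $\theta\in C^r(\mathbb X)$ put

$$
\|\theta\|=\max_{|\boldsymbol\alpha|\le r}\sup_x|D^{\boldsymbol\alpha}\theta(x)|,\qquad
[\theta]=\max_{|\boldsymbol\alpha|=r}\sup_{x\ne x'}\frac{|D^{\boldsymbol\alpha}\theta(x)-D^{\boldsymbol\alpha}\theta(x')|}{|x-x'|^\gamma}.
$$

An expert who supplies a bound $B$ places the surface in

$$
\Theta(B)=\{\theta:\ \|\theta\|\le B,\ [\theta]\le B\},
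$$

which is compact for $\|\cdot\|$. Examples 1 and 2 of Landajo (2007) have $\gamma=1$. Without the expert we know only that the surface lies in $V=\bigcup_B\Theta(B)=C^{r,\gamma}(\mathbb X)$. This space is closed under products, division by positive elements, and composition with $C^\infty$ functions.

We observe $(X_t,Y_t)$, $t=1,\dots,n$, where

$$
Y_t=\theta^*(X_t)+\sigma^*(X_t)\varepsilon_t. \tag{1}
$$

The loss $\ell$ is either $\ell(y)=y^2$ or the check loss $\ell_q(y)=q\max(y,0)+(1-q)\max(-y,0)$, with $0<q<1$. We set $\kappa=1$ in the first case and $\kappa=1/\min(q,1-q)$ in the second. To avoid second moments we work with

$$
L(y,a)=\ell(y-a)-\ell(y).
$$

**Assumption 1.** The input $X=(X_t)_{t\in\mathbb Z}$ is stationary and ergodic, and the law of $X_0$ has support $\mathbb X$.

**Assumption 2.** The process $\varepsilon=(\varepsilon_t)_{t\in\mathbb Z}$ is stationary and independent of $X$, the pair $(X,\varepsilon)$ is ergodic, and $E|\varepsilon_0|<\infty$. Zero is the mean of $\varepsilon_0$ (squared loss) or its unique $q$-quantile (check loss).

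**Assumption 3.** $\theta^*,\sigma^*\in V$ and $\sigma^*>0$.

**Assumption 4.** For each integer $B\ge1$, the classes of FSs $\Theta_m(B)$ are nonempty compact subsets of $\Theta(B)$, and each element of $\Theta(B)$ is a $\|\cdot\|$-limit of elements $\theta_m\in\Theta_m(B)$. The selected complexity satisfies $\hat m\xrightarrow{P}\infty$. □

Assumption 4 is the universal approximation requirement of Landajo (2007). It holds for tensor-product B-spline FSs of degree $r+2$ on uniform grids, intersected with $\Theta(B)$. To see this, compose $\theta$ with a slight contraction of $\mathbb X$ towards an interior point, mollify, multiply by a constant slightly below one, and approximate the result by splines in $C^{r+1}$.

An *estimator* is any measurable map from the sample to $C^r(\mathbb X)$. It may depend on the law of $X$.

### 3.2 Clocks

For $v\in V$ and $B>0$, let $p(v,B)$ be the upper density of the set of horizons

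$$
\{h\ge0:\ v(X_h)=w(X_0)\text{ a.s. for some }w\in\Theta(B)\}.
$$

**Definition (clock).** A nonconstant $v\in V$ is a *clock* for $X$ if $p(v,B)>0$ for some $B$. □

The basic example is the sawtooth $X_t=\{\phi+t\omega\}$. Here braces denote the fractional part, $\phi$ is uniform on $[0,1]$, and $\omega$ is irrational. For $v(x)=\cos2\pi x$ we have $v(X_h)=\cos2\pi(X_0+h\omega)$, so $p(v,B)=1$ for large $B$.

Lemma A.1 explains the statistical meaning of the definition. A clock exists exactly when some nonconstant smooth function of an *independent copy* of the input coincides at all times, with positive probability, with a smooth function of the input itself.

## 4 Learning without expert bounds

### 4.1 Inputs with a clock. A lower bound

Call a noise *$\eta$-white* if it has the form $\varepsilon_t=Z_t+\zeta_t$, where:

- $X$, $Z$ and $\zeta$ are independent, and the $Z_t$ are i.i.d. standard normal;
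- $\zeta$ is a stationary coding (a factor) of an i.i.d. sequence;
- $\zeta_0$ has a symmetric law and $E\zeta_0^2\le\eta^2$.

Such a noise is mixing in the sense of ergodic theory, so it is jointly ergodic with every ergodic input. Its marginal law has a positive density and finite variance. After centering, it satisfies Assumption 2 for each of our losses.

We write $\|\theta\|_0=\inf_{a\in\mathbb R}\|\theta-a\|$ for the norm modulo constants.

**Theorem 1.** Under Assumption 1, let $v$ be a clock with $p=p(v,B)>0$. There is $c>0$, depending only on $v$, $B$, $r$ and $\mathbb X$, with the following property. For all $B_1,\eta>0$ and every sequence of estimators $\hat\theta_n$, there are $\mu\in V$ with $\|\mu\|\le B_1$ and an $\eta$-white noise such that, when $Y_t=\mu(X_t)+\varepsilon_t$,

$$
\limsup_{n\to\infty}P\big(\|\hat\theta_n-\mu\|_0\ge cB_1\big)\ge\frac p{1+p}.\qquad\square
$$

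**Comments**

The conditional mean and all conditional quantiles differ from $\mu$ by constants. The theorem therefore applies to each of these targets.

The estimator may know the input law, the constant scale and the bound $B_1$. Only a bound on the seminorm $[\mu]$ is withheld. Cross-validation, penalization, and every rule for enlarging the bound with the sample size are covered, since all of them produce estimators.

### 4.2 Inputs without a clock. A data-based bound

The procedure looks for the lowest bound under which some residual series is not explained markedly better by the contemporaneous input than by time-shifted inputs.

Let $n\ge3$, $N=\lfloor n/3\rfloor$ and $I=\{N+1,\dots,2N\}$. For $j\ge1$ the candidates are

$$
\mathcal C_j=\{(\theta,\sigma)\in\Theta(j)\times\Theta(j):\ \sigma\ge1/j\}.
$$

A candidate has residuals $R_t=(Y_t-\theta(X_t))/\sigma(X_t)$. For integers $J\ge1$ and $|h|\le N$, compute

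$$
T_h^J=\min_{w\in\Theta(J)}\frac1N\sum_{t\in I}L\big(R_{t+h},w(X_t)\big). \tag{2}
$$

The candidate *passes at level $j$* if

$$
\#\{|h|\le N:\ T_h^J\le T_0^J\}>2^{-j-J}(N+1)\qquad\text{for all }J\ge1. \tag{3}
$$

Let $\hat\jmath$ be the least $j$ at which some member of $\mathcal C_j$ passes. The count in (3) is at least one. Hence only finitely many $J$ need checking, and $\hat\jmath\le1+\log_2(N+1)$. Finally, put

$$
\hat B=\Big\lceil\hat\jmath+\hat\jmath^{\,2}\Big(\hat\jmath+1+\frac\kappa n\sum_{t=1}^n|Y_t|\Big)\Big\rceil ,
$$

and let $\hat\theta_n$ be a measurable minimizer of $\sum_{t=1}^n\ell(Y_t-\theta(X_t))$ over $\Theta_{\hat m}(\hat B)$. This is Landajo's estimator, with $\hat B$ in place of the expert's bound.

**Theorem 2.** Let Assumptions 1 to 4 hold.

(i) If $(\theta^*,\sigma^*)\in\mathcal C_j$, then $P(\hat\jmath>j)\le2^{-j}$ for every $n\ge3$.

(ii) If $X$ has no clock, then $\hat B$ is bounded in probability, $P(\theta^*\in\Theta(\hat B))\to1$, and $\|\hat\theta_n-\theta^*\|\xrightarrow{P}0$. □

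**Corollary.** Fix an input satisfying Assumption 1 and one of the losses above. A sequence of estimators that is consistent for $\theta^*$ in $\|\cdot\|$, in every model satisfying Assumptions 2 and 3, exists if and only if the input has no clock. □

**Comments**

The procedure does not use the input law, yet it succeeds whenever any procedure that knows this law can succeed.

The significance level in (3) decreases with the proposed bound, and does not depend on the sample size. This is how we avoid needing a rate in the ergodic theorem. The resulting $\hat B$ need not converge, but a valid bound that is bounded in probability is all that the compactness argument requires.

The search over $\mathcal C_j$ is not a convex program, and we make no claim about its computational cost.

### 4.3 Rough scale functions

With a known bound, continuity of the positive function $\sigma^*$ is enough for consistency (Step 3 in the proof of Theorem 2). Without a known bound, the smoothness of $\sigma^*$ matters for every input.

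**Theorem 3.** Let $r\ge1$ and let Assumption 1 hold. For all $B_1,\eta>0$ and every sequence of estimators there is a model (1), with $\eta$-white noise, such that

- $\theta^*\in C^\infty$ and $\|\theta^*\|\le B_1$;
- $1/2\le\sigma^*\le3/2$, and $\sigma^*\in C^{r-1,\gamma'}(\mathbb X)$ for every $\gamma'<1$;
- $\limsup_nP\big(\|\hat\theta_n-\theta^*\|\ge B_1/2\big)\ge1/2$. □

Here $\theta^*$ is both the conditional mean and the conditional median.

## 5 Some examples

In Examples 2 to 5, $\phi$ is uniform on $[0,1]$ and $\omega$ is irrational.

**Example 1 (Independent and chaotic inputs).** Suppose that $X$ is weakly mixing. This includes i.i.d. inputs and the logistic map $x\mapsto4x(1-x)$ under its arcsine law. If $X'$ is an independent copy, then $(X,X')$ is ergodic. Almost surely, for all continuous $w$ at once, the averages of $(v(X'_t)-w(X_t))^2$ converge to a number no smaller than $\operatorname{Var}v(X_0)$. By Lemma A.1(i) there is no clock.

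Theorem 2 therefore applies for every $\gamma>0$. Together with Theorem 3, this shows that for these inputs and $r\ge1$ the critical smoothness of the scale function is $r$.

**Example 2 (Sawtooth).** The input $X_t=\{\phi+t\omega\}$ has a clock with $p=1$. Every estimator fails, in some model, with probability approaching at least $1/2$ along a subsequence. The same holds for any vector input satisfying Assumption 1 that has this process as one coordinate.

**Example 3 (Triangle and sine waves).** Let $X_t=f(\phi+t\omega)$, with $f(y)=2\operatorname{dist}(y,\mathbb Z)$ or $f(y)=\cos2\pi y$. Suppose that $v(X_h)=w(X_0)$ for some $h\ge1$. The function $g=v\circ f$ is even, and so is $y\mapsto g(y+h\omega)=w(f(y))$. Hence $g$ has the irrational period $2h\omega$ as well as period one, so it is constant. There is no clock.

The triangle wave has the same marginal law as the sawtooth. Two consecutive values almost surely determine $\phi$, so the two processes are also isomorphic as dynamical systems. Only the sawtooth needs an expert.

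**Example 4 (Dithering).** Let $X_t=\{\phi+t\omega+U_t\}$, where the $U_t$ are i.i.d. uniform on an arbitrarily short interval and independent of $\phi$. For $h\ge1$, the variables $X_0$ and $X_h$ are independent given $\phi$. An identity $v(X_h)=w(X_0)$ thus forces $v$ to be locally constant, hence constant. Any amount of such dithering removes the need for an expert.

**Example 5 (Dependence on $r$).** Let $g:[0,1]\to[1/2,2]$ be increasing, with integral one and with jumps exactly at the rationals in $(0,1)$. Put $H(y)=\int_0^yg$ and $X_t=H(\{\phi+t\omega\})$. For $r=0$, the Lipschitz function $\cos(2\pi H^{-1}(x))$ is a clock.

Now let $r\ge1$, and suppose that $v(H(\{y+h\omega\}))=w(H(y))$ for almost all $y$ and some $h\ge1$. By continuity this holds near every rational $y\in(0,1)$. At such a point the left side is differentiable, whereas the right side has one-sided derivatives $w'(H(y))\,g(y\pm)$. Thus $w'$ vanishes on a dense set, so $w$ and $v$ are constant. For this input one more derivative, with an unknown bound, replaces the expert.

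## 6 Concluding remarks and open problems

In the ergodic model with independent errors and a smooth positive scale, an expert's bound is necessary exactly when the input has a clock. Otherwise the bound can be extracted from the data, and the constrained FS keeps its consistency for the surface and its derivatives.

Our results concern convergence in probability in the norm $\|\cdot\|$. We have not characterized learning in integrated norms, or almost sure learning. For inputs without a clock, two borderline cases also remain open. One is $r=0$ with a merely continuous scale. The other is $r\ge1$ with a scale in $C^{r-1,1}$ but not in $V$.

## Appendix. Proofs

We use the ergodic theorems and three standard facts (see Walters, 1982):

- Factors of i.i.d. sequences are mixing, and the product of a mixing system with an ergodic system is ergodic.
- The eigenfrequencies of an ergodic system form a group.
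- The spectral measure of a function has an atom at $\lambda$ exactly when its projection on the corresponding eigenspace is nonzero.

Throughout, $S$ is the shift and $X'$ is a copy of $X$ independent of everything else. Define

$$
\mathcal E(v,B)=\{(x,x')\in\mathbb X^{\mathbb Z}\times\mathbb X^{\mathbb Z}:\ \text{for some }w\in\Theta(B),\ v(x'_t)=w(x_t)\text{ for all }t\}.
$$

This set is closed, because $\Theta(B)$ is compact.

Let $v$ be nonconstant. If $(x,x')\in\mathcal E(v,B)$ and both sequences are dense in $\mathbb X$, then $w$ is unique and has the same range as $v$. Call it $W(x,x')$. In all other cases put $W(x,x')=0$. By compactness and uniqueness, $W$ is continuous on the Borel set where it is nonzero, so it is measurable.

**Lemma A.1.** Under Assumption 1, let $v\in V$ be nonconstant. Then:

(i) $P((X,X')\in\mathcal E(v,B))\ge p(v,B)$.

(ii) If $X$ has no clock, this probability is zero.

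(iii) $W(X,X')$ is independent of $X$.

**Proof.** (i) By the mean ergodic theorem, the average over $0\le h<K$ of the laws of $(X,S^hX)$ converges weakly to the law of $(X,X')$ as $K\to\infty$. It suffices to check this on products of continuous functions. If $v(X_h)=w(X_0)$ a.s. with $w\in\Theta(B)$, stationarity gives $(X,S^hX)\in\mathcal E(v,B)$ a.s. The portmanteau theorem for closed sets proves (i).

(ii) Suppose that the probability is positive. Call a sequence generic if the forward averages of every continuous function along its orbit converge to the expectation under the law of $X$. Almost every sequence is generic, and generic sequences are dense in $\mathbb X$.

Choose a generic $x$ whose section $\mathcal E_x=\{x':(x,x')\in\mathcal E(v,B)\}$ has positive probability. By Birkhoff's theorem, we can choose a generic $x'\in\mathcal E_x$ such that $S^hx'\in\mathcal E_x$ for a set of $h\ge0$ of positive density. For each such $h$, including $h=0$, there is $w_h\in\Theta(B)$ with $w_h(x_t)=v(x'_{t+h})$ for all $t$. Consequently

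$$
w_0(x_{t+h})=w_h(x_t)\qquad\text{for all }t.
$$

Since $x$ is generic, $E|w_0(X_h)-w_h(X_0)|=0$. The function $w_0$ has the same range as $v$, so it is nonconstant. It is therefore a clock.

(iii) We have $W(Sx,Sx')=W(x,x')$. For each Borel set $A$, the function $x\mapsto P(W(x,X')\in A)$ is thus shift invariant. By ergodicity it is a.s. constant, which is the assertion. □

### Proof of Theorems 1 and 3

We treat both theorems together. For Theorem 1, let $|\cdot|_*=\|\cdot\|_0$ and $b=cB_1$, with $c$ specified below. For Theorem 3, let $|\cdot|_*=\|\cdot\|$, $b=B_1/2$ and $p=1$. Put $\beta=p/(1+p)$, so that $p(1-\beta)=\beta$.

*Step 1. Noise that imitates a surface.* Let $\delta>0$, and let $\sigma$ be a $C^\infty$ scale function. For Theorem 1 it is always $\sigma\equiv1$. We construct three objects:

- a $C^\infty$ function $\sigma'$ with $\sup|\sigma'-\sigma|\le\delta$;
- a bounded stationary process $\xi$, independent of $X$, with a symmetric marginal and $E\xi_0^2\le\delta^2$;
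- a random function $G\in V$, independent of $X$, with $\|G\|\le B_1$.

They will satisfy

$$
P(|G|_*\ge2b)\ge p-\delta,\qquad \sigma'(X_t)\xi_t=G(X_t)\ \text{ for all }t\text{ whenever }G\ne0. \tag{4}
$$

Let $\chi$ be an independent fair sign.

For Theorem 1, take $\sigma'\equiv1$ and $\xi_t=\chi F(v(X'_t))$, with $F\in C^\infty(\mathbb R)$ to be chosen. Write $W=W(X,X')$. Put $G=\chi\,F\circ W$ if $W\ne0$, and $G=0$ otherwise. By Lemma A.1, $G$ is independent of $X$ and $P(W\ne0)\ge p$. The identity in (4) holds by construction. The range of $v$ is an interval, of length $\Delta>0$ say.

If $r=0$, choose an interior point $y_0$ of this interval with $P(v(X_0)=y_0)=0$. Let $F$ be a bump with $0\le F\le F(y_0)=B_1$, supported in a small neighborhood of $y_0$ inside the interval. Then $E\xi_0^2\le\delta^2$ if the neighborhood is small enough, and $\|G\|_0=B_1/2$ when $W\ne0$. We take $c=1/4$.

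If $r\ge1$, let $F_K(y)=aB_1K^{-r}\sin(Ky)$. By the chain rule, some $a=a(r,d,B)>0$ ensures $\|F_K\circ w\|\le B_1$ for all $K\ge1$ and $w\in\Theta(B)$. Moreover,

$$
\partial_i^r(F_K\circ w)=aB_1(\partial_iw)^r\sin^{(r)}(Kw)+O(1/K).
$$

Suppose that the range of $w$ has length $\Delta$. Then $\sup|\partial_iw|\ge\lambda$ for some $i$, where $\lambda=\Delta/(\sqrt d\,\operatorname{diam}\mathbb X)$. On a ball where $|\partial_iw|$ is close to its supremum, $w$ takes a whole interval of values. For large $K$, the factor $|\sin^{(r)}(Kw)|$ equals one somewhere on that ball. Hence

$$
\liminf_{K\to\infty}\|F_K\circ w\|_0\ge aB_1\lambda^r .
$$

Take $c=a\lambda^r/3$. By Fatou's lemma, $F=F_K$ satisfies (4) for large $K$. Also $|\xi_0|\le aB_1K^{-r}\le\delta$ for large $K$.

For Theorem 3, take

$$
\sigma'(x)=\sigma(x)+\big(\|\sigma\|+B_1/\delta\big)K^{-r}\sin(Kx_1),
$$

where $x_1$ is the first coordinate. For large $K$ we have $\|\sigma'\|\ge B_1/\delta$. For any prescribed $\gamma'<1$, we can also make $\sigma'-\sigma$ as small as we wish in $C^{r-1,\gamma'}$, since its norm there is $O(K^{\gamma'-1})$. Put $\xi_t=\chi B_1/\|\sigma'\|$ for all $t$, and $G=\xi_0\sigma'$. Then $|\xi_t|\le\delta$, $\|G\|=B_1=2b$, and (4) holds.

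*Step 2. Restarting.* The process $\xi$ need not be jointly ergodic with $X$, so we modify it. Take i.i.d. Bernoulli$(\rho)$ marks on $\mathbb Z$ and, independently, i.i.d. copies $\xi^{[u]}$ of $\xi$, for $u\in\mathbb Z$. If $u(t)$ is the last marked time not after $t$, define

$$
\xi^\rho_t=\xi^{[u(t)]}_{t-u(t)} .
$$

This process is a factor of an i.i.d. sequence and has the same marginal law as $\xi$. Given that there is no mark in $\{2,\dots,n\}$, its first $n$ values have the law of $(\xi_1,\dots,\xi_n)$. The two $n$-dimensional laws therefore differ by at most $n\rho$ in total variation.

*Step 3. Induction.* Suppose that the theorem fails for the estimators $\hat\theta_n$. Then every model allowed by the theorem, with surface $g$, satisfies

$$
\liminf_nP(|\hat\theta_n-g|_*<b)>1-\beta. \tag{5}
$$

Start with $\sigma_0\equiv1$, $\zeta^0=0$, $n_0=0$ and $\delta_1=\tfrac12\min(\eta,\tfrac12)$. We will have $\delta_{k+1}\le\delta_k/2$, so $\sum_k\delta_k\le\min(\eta,1/2)$. This keeps all scales in $[1/2,3/2]$ and all noises $Z+\zeta^k$ $\eta$-white.

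At stage $k$, apply Step 1 with $\sigma=\sigma_{k-1}$ and $\delta=\delta_k$, using randomness independent of $(Z,\zeta^{k-1})$. Call the new scale $\sigma_k$. For Theorem 3, require also that $\sigma_k-\sigma_{k-1}$ have norm at most $2^{-k}$ in $C^{r-1,k/(k+1)}$.

Consider the auxiliary responses

$$
\tilde Y_t=\sigma_k(X_t)\big(Z_t+\zeta_t^{k-1}+\xi_t\big).
$$

The function $G$ is independent of $(X,Z,\zeta^{k-1})$. By (4), conditionally on $G=g\ne0$, the data $(X_t,\tilde Y_t)$ have exactly the law of the allowed model with surface $g$, scale $\sigma_k$ and noise $Z+\zeta^{k-1}$. If $|g|_*\ge2b$ and $|\hat\theta_n-g|_*<b$, then $|\hat\theta_n|_*>b$. By (4), (5) and Fatou's lemma, the estimator computed from these data satisfies

$$
\liminf_nP(|\hat\theta_n|_*>b)\ge(p-\delta_k)(1-\beta)\ge\beta-\delta_k .
$$

Choose $n_k>n_{k-1}$ at which this probability is at least $\beta-2\delta_k$. Put $\rho=\delta_k/n_k$ and $\zeta^k=\zeta^{k-1}+\xi^\rho$, with $\xi^\rho$ independent of everything so far. By Step 2, in the model with surface zero, scale $\sigma_k$ and noise $Z+\zeta^k$,

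$$
P(|\hat\theta_{n_k}|_*>b)\ge\beta-3\delta_k. \tag{6}
$$

Set $\delta_{k+1}=\delta_k/(2n_k)$ and continue.

The scales converge uniformly to some $\sigma^*$. For Theorem 3 they also converge in every $C^{r-1,\gamma'}$ with $\gamma'<1$. The variables $\zeta^k_t$ converge a.s. and in $L_2$ to $\zeta_t$, and $Z+\zeta$ is $\eta$-white. Thus the model with surface zero, scale $\sigma^*$ and noise $Z+\zeta$ is allowed.

Both $\sup|\sigma^*-\sigma_k|$ and $E|\zeta_0-\zeta^k_0|$ are at most $\delta_k/n_k$. Given $X$, $\zeta$ and $\zeta^k$, the responses in either model are independent normal variables. For $s,s'\in[1/2,3/2]$, the total variation distance between $N(sz,s^2)$ and $N(s'z',s'^2)$ is at most

$$
C\big(|z-z'|+(1+|z'|)\,|s-s'|\big),
$$

with $C$ absolute. The laws of the first $n_k$ observations in the two models therefore differ by $O(\delta_k)$. By (6), the limit model has $\limsup_nP(|\hat\theta_n|_*>b)\ge\beta$. This contradicts (5) with $g=0$. □

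### Two lemmas on the shift test

For $a,a'$ in a bounded set, both losses satisfy

$$
|L(y,a)-L(y',a)|\le C|y-y'|,\qquad |L(y,a)-L(y,a')|\le C(1+|y|)|a-a'|. \tag{7}
$$

For $s>0$ put $\psi(s,a)=EL(s\varepsilon_0,a)$. This function is continuous and vanishes at $a=0$. By Assumption 2, it is strictly positive for $a\ne0$.

**Lemma A.2.** Under Assumptions 1 and 2, let $f(X_0,X'_0,\varepsilon_0)$ be integrable, and put $\bar f(x,x')=Ef(x,x',\varepsilon_0)$. Then the ergodic averages of $f(X_l,X'_l,\varepsilon_l)$ and of $\bar f(X_l,X'_l)$ have the same limit a.s.

**Proof.** The difference of the limits depends linearly and $L_1$-continuously on $f$. It therefore suffices to treat $f=f_1(x)f_2(x')f_3(e)$ with bounded factors. Subtracting $\bar f$, we may assume $Ef_3(\varepsilon_0)=0$.

Let $\nu_1,\nu_2,\nu_3$ be the spectral measures of the three factor processes, defined from their uncentered second moments. By independence,

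$$
E\Big|\frac1K\sum_{l=0}^{K-1}f(X_l,X'_l,\varepsilon_l)\Big|^2\longrightarrow(\nu_1*\nu_2*\nu_3)(\{0\}).
$$

The atoms of $\nu_1*\nu_2$ lie in the group of eigenfrequencies of $X$. An atom of $\nu_3$ in this group would give a mean-zero eigenfunction of $\varepsilon$ at that frequency. Its product with the conjugate eigenfunction of $X$ would be a nonzero invariant function of $(X,\varepsilon)$ with mean zero, contradicting ergodicity. Hence the limit is zero. □

**Lemma A.3.** Let Assumptions 1 to 3 hold, and suppose that $X$ has no clock. Fix $\theta,\sigma\in V$ with $\sigma>0$. Suppose that $u=(\theta^*-\theta)/\sigma$ is nonconstant and lies in $\Theta(J)$. Then for every $\alpha>0$ there is $\tau>0$ such that the statistics (2) of this pair satisfy

$$
P\big(\#\{|h|\le N:\ T_h^J\le T_0^J+\tau\}>\alpha N\big)\to0 .
$$

**Proof.** Put $s=\sigma^*/\sigma$, so that $R_t=u(X_t)+s(X_t)\varepsilon_t$. Define

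$$
D_w(x,x',e)=L\big(s(x')e,\ w(x)-u(x')\big).
$$

Then $T_h^J=A_h+M_h$, where

$$
A_h=\frac1N\sum_{t\in I}L\big(R_{t+h},u(X_{t+h})\big),\qquad
M_h=\min_{w\in\Theta(J)}\frac1N\sum_{t\in I}D_w(X_t,X_{t+h},\varepsilon_{t+h}).
$$

Taking $w=u$ shows that $M_0\le0$. All the $A_h$ have the same law and converge in $L_1$ to one constant. For fixed $\tau$, therefore, $|A_h-A_0|\le\tau$ for all but $o_P(N)$ of the shifts. It remains to find $\tau$ such that few shifts have $M_h\le2\tau$.

*Step 1. An independent copy cannot be fitted.* For sequences $x,x',e$, put

$$
g_K(x,x',e)=\min_{w\in\Theta(J)}\frac1K\sum_{l=0}^{K-1}D_w(x_l,x'_l,e_l).
$$

Apply Birkhoff's theorem and Lemma A.2 to a countable dense set of functions $w$. By (7) and compactness, the convergence is uniform in $w$. Hence $g_K(X,X',\varepsilon)$ converges a.s. and in $L_1$ to

$$
g_\infty=\min_{w\in\Theta(J)}\ \lim_{K\to\infty}\frac1K\sum_{l=0}^{K-1}\psi\big(s(X'_l),\ w(X_l)-u(X'_l)\big)\ \ge0 .
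$$

Fix a countable base of $\mathbb X\times\mathbb X$. Almost surely, each basic open set that $(X_l,X'_l)$ visits at some time is visited with positive frequency. This holds for any stationary process, because the conditional probability of an event, given the invariant $\sigma$-field, is a.s. positive on that event.

Consequently, if $w(X_l)\ne u(X'_l)$ for even one $l$, the limit associated with $w$ is positive. So $g_\infty=0$ implies $(X,X')\in\mathcal E(u,J)$, up to a null set. By Lemma A.1(ii), $g_\infty>0$ a.s.

Choose $\tau>0$ with $4P(g_\infty\le4\tau)<\alpha/3$. Then $E(4\tau-g_\infty)_+<\alpha\tau/3$. We can therefore fix $K$ such that $\varphi=(4\tau-g_K)_+$ satisfies

$$
E\varphi(X,X',\varepsilon)<\alpha\tau/3. \tag{8}
$$

*Step 2. Shifts behave like an independent copy.* We claim that

$$
\frac1{N(2N+1)}\sum_{|h|\le N}\sum_{t\in I}\varphi(S^tX,S^{t+h}X,S^{t+h}\varepsilon)\xrightarrow{P}E\varphi(X,X',\varepsilon). \tag{9}
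$$

First replace $\varphi$ by a product $f_1(x)f_2(x',e)$ of bounded functions. The average of $f_2$ over $h$ converges in $L_1$ to its expectation, with an error whose law does not depend on $t$. The remaining average over $t$ converges by ergodicity. So (9) holds in $L_1$ for such products.

The actual $\varphi$ is continuous, depends on finitely many coordinates, and is Lipschitz in $e$. Clipping the coordinates of $e$ at a high level changes both sides of (9) by an arbitrarily small amount in $L_1$, uniformly in $N$. After clipping, the Stone–Weierstrass theorem approximates $\varphi$ uniformly by sums of products. This proves (9).

*Step 3. Counting.* Insert a minimizer of $M_h$ in each block of length $K$. This gives

$$
\frac1N\sum_{t\in I}g_K(S^tX,S^{t+h}X,S^{t+h}\varepsilon)\le M_h+b_h .
$$

Here $b_h\ge0$ bounds the contribution of at most $2K$ boundary terms, and $Eb_h=O(K/N)$ uniformly in $h$. Thus $b_h\le\tau$ for all but $o_P(N)$ shifts.

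If $M_h\le2\tau$ and $b_h\le\tau$, the average of $g_K$ over $t$ is at most $3\tau$. The corresponding average of $\varphi$ is then at least $\tau$. By (8) and (9), with probability tending to one there are at most $(2N+1)\alpha/3$ such shifts. Adding the $o_P(N)$ exceptional shifts proves the lemma. □

### Proof of Theorem 2

By continuity of (2) and compactness of $\mathcal C_j$, the set of samples at which some candidate passes at level $j$ is closed. Hence $\hat\jmath$ is measurable.

*Step 1. The bound is not too large.* For the true pair, $R_t=\varepsilon_t$. Conditionally on $X$, formula (2) then defines a stationary sequence $(T_h^J)_{h\in\mathbb Z}$.

We repeat the argument of Harris (2020). Call an index $i$ *low* if

$$
\#\{|h|\le N:\ T^J_{i+h}\le T^J_i\}\le M.
$$

Among any $N+1$ consecutive indices, at most $M$ are low, as one sees by considering the low index with the largest value. By stationarity, the index $0$ is low with probability at most $M/(N+1)$.

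Take $M=2^{-j-J}(N+1)$ and sum over $J\ge1$. The true pair fails at level $j$ with probability at most $2^{-j}$. This proves (i). Since the true pair belongs to $\mathcal C_j$ for all large $j$, both $\hat\jmath$ and $\hat B$ are bounded in probability.

*Step 2. The bound is not too small.* We first note that

$$
\min_x|\theta^*(x)|\le\kappa E|Y_0| .
$$

If $\theta^*$ has a zero this is trivial, and otherwise $\theta^*$ has constant sign. For squared loss, use $EY_0=E\theta^*(X_0)$. For check loss, use $P(\varepsilon_0\ge0)\ge1-q$ and $P(\varepsilon_0\le0)\ge q$.

Suppose that $\theta^*=\theta+a\sigma$ for some $(\theta,\sigma)\in\mathcal C_j$ and some constant $a$. Evaluating at a minimizer of $|\theta^*|$ gives $|a|\le j(j+\kappa E|Y_0|)$. Therefore

$$
\theta^*\in\Theta(K_j),\qquad K_j=j+j^2\big(j+\kappa E|Y_0|\big).
$$

Call $j$ *deficient* if $\theta^*\notin\Theta(K_j)$. There are only finitely many such $j$. For a deficient $j$, every pair in $\mathcal C_j$ has a nonconstant $u=(\theta^*-\theta)/\sigma\in V$.

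Fix such a pair. Choose $J$ with $u\in\Theta(J)$, and apply Lemma A.3 with $\alpha=2^{-j-J}$ to obtain $\tau$. With probability tending to one, $N^{-1}\sum_{t=1}^n|Y_t|\le4E|Y_0|+1$. On this event, (7) shows that all the statistics $T_h^J$ are Lipschitz on $\mathcal C_j$ for the uniform distance, with a constant independent of $h$ and $n$.

Hence there is a deterministic neighborhood of the pair on which every $T^J_h$ changes by at most $\tau/2$. By Lemma A.3, with probability tending to one, all candidates in this neighborhood violate (3). Finitely many such neighborhoods cover the compact set $\mathcal C_j$, so $P(\hat\jmath=j)\to0$.

Thus $\hat\jmath$ is not deficient, with probability tending to one. The ergodic theorem also gives $P(\hat B\ge K_{\hat\jmath})\to1$. It follows that $P(\theta^*\in\Theta(\hat B))\to1$.

*Step 3. Consistency.* This is the usual compactness argument. Fix an integer $B$ with $\theta^*\in\Theta(B)$. By (7) and the ergodic theorem, $n^{-1}\sum_tL(Y_t,\theta(X_t))$ converges a.s., uniformly on $\Theta(B)$, to a continuous function $Q$ satisfying

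$$
Q(\theta)-Q(\theta^*)=E\,\psi\big(\sigma^*(X_0),\ \theta(X_0)-\theta^*(X_0)\big).
$$

By Assumption 1, the right side is positive unless $\theta=\theta^*$. By Assumption 4, the minimum of $Q$ over $\Theta_{\hat m}(B)$ converges in probability to $Q(\theta^*)$. Compactness now implies that the sample minimizers over $\Theta_{\hat m}(B)$ converge to $\theta^*$ in $\|\cdot\|$, in probability.

By Steps 1 and 2, outside an event of arbitrarily small limiting probability, $\hat B$ lies in a fixed finite set of such integers $B$. This proves (ii). □

The Corollary follows from Theorems 1 and 2.
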